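# The Cost of a Tight Empirical Norm Bound in Heteroskedastic Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Empirical bound information-directed sampling (EBIDS; Suder and Laber, 2025) begins by learning an upper confidence bound within a factor $1+g$ of the parameter norm. Its guarantee requires this phase to be exponentially long. We determine how long the phase has to be. Our upper and lower bounds match up to universal constants in the dimension $d$, the scale $b$ of the norm, the accuracy, the confidence level, and the two features of the action set on which EBIDS relies: the squared inradius $\kappa$ and the E-optimal value $\lambda$. At fixed confidence, a bound within a factor of two takes
$$\Theta\Big(d+b^{-2}\sqrt{d/(\kappa\lambda)}\Big)$$
rounds in the worst case. The hard action set is built from a Kashin subspace. We also find the sharp rate for exploration rules that ignore the rewards, such as maximizing the bound-improvement criterion of EBIDS. They can lose a factor $d^{1/4}$ even at constant accuracy. For small $g$ we determine the complexity of every individual action set, up to constants and $O(d)$ rounds.

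**Keywords and phrases:** Linear bandits, parameter bounds, minimax lower bounds, optimal design, adaptivity.

## 1 Introduction

We study how quickly a heteroskedastic linear bandit can certify the norm $B^*$ of its parameter. Many bandit algorithms take an upper bound on $B^*$ as input. A loose bound wastes exploration, and an invalid one can cause linear regret. Suder and Laber (2025) therefore learn the bound during an initial phase of $T_B$ rounds. Their Proposition 2 gives a bound in $[B^*,(1+g)B^*]$, and their final regret guarantee rests on it. The required $T_B$ is exponential in the square of the conservative bound supplied by the user.

We ask how small $T_B$ can be made by any sampling rule and any confidence bound. Two quantities from their construction govern the answer. The first, $\kappa$, is the information per round that can be aimed at any one chosen direction. The second, $\lambda$, is the information per round that can be collected in all directions at once.

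The optimal procedure uses both. It takes a rough look in all directions and then measures along the resulting estimate. At constant accuracy its cost is the geometric mean of $1/(\lambda b^2)$ and $d/(\kappa b^2)$. Our main construction is an action set on which no adaptive policy can beat this mean. On the same set, every policy that ignores the rewards can be polynomially slower.

Section 2 discusses earlier work and Section 3 defines the problem. Section 4 reviews the EBIDS bound and two tools. Section 5 gives the procedure, and Section 6 states the matching bounds. Section 7 describes the hard examples. All proofs are in the Supplementary Materials.

## 2 Related works

Gales et al. (2022) control regret without knowing the norm, and Ghosh et al. (2021) refine a norm estimate over successive epochs. Cutkosky et al. (2022) use norm estimation as a subroutine on the ball. These papers aim at regret rather than at the optimal cost of the estimate. Ma et al. (2026) characterize the regret needed for confidence intervals on linear functionals.

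The closest results concern the unit ball with constant noise. Maiti et al. (2026) estimate the norm to additive error $\epsilon$ with $O(d\log(1/\delta)/\epsilon^2)$ samples, using random directions. Meisami (2026) proves that $d/\epsilon^2$ is optimal at fixed confidence, using parameters of norm $O(\epsilon)$. That paper also shows that randomized non-adaptive designs lose only a logarithmic factor on the ball. We borrow random directions from the first paper. From the second we borrow the idea of aiming a second stage along a first-stage estimate, and the comparison of two Gaussian priors of different scale, which is carried out there for non-adaptive designs.

We go beyond these results in three ways. We obtain sharp rates for general heteroskedastic action sets, including a term that is invisible on the ball. We show that the advantage of adaptivity over randomized designs can be polynomial at constant accuracy. On the ball itself, we show that $d/\epsilon^2$ is the right rate up to norm $\epsilon\sqrt d$, and we find the smaller rates beyond that point.

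Quadratic functionals under a fixed design are classical (Bickel and Ritov, 1988; Laurent and Massart, 2000). So are the design criteria we use (Elfving, 1952; Kiefer, 1974). Gaussian conjugacy under adaptive sampling is a standard source of lower bounds; see, for example, Khamaru et al. (2021).

## 3 Setup and notation

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|z\|_M^2=z^\top Mz$. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants, and $c,C$ denote positive universal constants.

In round $t$ the learner plays $A_t\in\mathcal A$ and observes
$$Y_t=\langle\phi(A_t),\theta^*\rangle+\eta_t .$$
Given the past and $A_t$, the noise is $N(0,\rho(A_t)^2)$, where $\rho$ is known. Our upper bounds also hold for conditionally $\rho(A_t)$-subgaussian noise. Put $B^*=\|\theta^*\|$ and $x_a=\phi(a)/\rho(a)$. We assume that $\{x_a\}$ is compact and spans $\mathbb R^d$, and we identify $\mathcal A$ with this set.

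Let $\mathcal V=\operatorname{conv}\{x_ax_a^\top\}$ be the set of designs. Define
$$\kappa(\mathcal A)=\min_{\|v\|=1}\max_a\langle x_a,v\rangle^2,\qquad \lambda(\mathcal A)=\max_{V\in\mathcal V}\lambda_{\min}(V),$$
$$\Phi_1=\min_{V\in\mathcal V}\operatorname{tr}V^{-1},\qquad \Phi_2=\min_{V\in\mathcal V}\|V^{-1}\|_F .$$
The first is the constant $\kappa$ of Suder and Laber. Let $V_E,V_A,V_F$ be designs attaining the other three, in order. We have $\lambda\le\kappa\le d\lambda$ (Lemma 1), $\Phi_2\le\sqrt d/\lambda$ and $\Phi_1\le\sqrt d\,\Phi_2$.

Fix $b>0$, $g\in(0,1]$ and $\delta\in(0,1/8]$, and put $\ell=\log(1/\delta)$. A *procedure* is a possibly randomized policy that runs for $n$ rounds and outputs a number $\bar B$. It is *successful* if
$$\mathbb P_{\theta^*}\big(B^*\le\bar B\le(1+g)B^*\big)\ge1-\delta\qquad\text{whenever } b\le B^*\le5b. \tag{1}$$
Let $n^*(\mathcal A)$ be the least $n$ for which a successful procedure exists. Our lower bounds thus apply even to a learner that already knows the norm within a factor of five. Our procedures will satisfy (1) for all $B^*\ge b$.

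A procedure is *reward-blind* if its actions depend only on its random seed. Its output may still use all the data. We write $n^*_{\rm blind}(\mathcal A)$ for the corresponding complexity.

## 4 Review of empirical norm bounds

Let $W_t$ be the weighted information matrix with ridge penalty $\gamma$. EBIDS uses bounds of the form
$$\|\hat\theta_t\|+\sqrt{\beta_t/\lambda_{\min}(W_t)},\qquad\text{where } \beta_t\ge\log\det(W_t/\gamma).$$
To shrink the second term, it uses a criterion $I_t^B$ that rewards information along the bottom eigenvector of $W_t$. This criterion depends on the history only through $W_t$, so a policy that simply maximizes it is reward-blind. EBIDS itself combines it with quantities that depend on the rewards.

After $n$ rounds the smallest eigenvalue is at most $\gamma+n\lambda$. Once it exceeds $e\gamma$, we have $\beta_t\ge d$, and the second term is below $gb$ only if
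$$n\gtrsim \frac{d}{\lambda g^2b^2}. \tag{2}$$
We use (2) as the benchmark for confidence ellipsoids.

Our constructions rely on two published results.

**Theorem 1 (Batson, Spielman and Srivastava, 2012).** For any finite family $z_i\in\mathbb R^k$ there are weights $s_i\ge0$, at most $4k$ of them nonzero, with $\sum z_iz_i^\top\preceq\sum s_iz_iz_i^\top\preceq9\sum z_iz_i^\top$.

**Theorem 2 (Kashin, 1977).** There is a constant $c_K>0$ such that every $\mathbb R^m$ has a subspace of dimension $\lfloor m/2\rfloor$ on which $\|y\|_1\ge c_K\sqrt m\,\|y\|$.

## 5 Cross-product norm bounds

We estimate $\|\theta^*\|^2$ by inner products of estimates from separate batches. A *batch for $V$* is a fixed list of actions whose information per round is at least $V/18$. Lemma 1 constructs such a list. Each batch returns the unregularized weighted least squares estimate from its own data.

**Algorithm 1.** Input: the action set, a budget $n\ge48d$, and $\delta$. Each batch has $\lfloor n/3\rfloor$ rounds.

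1. Run a batch for $V_0=(V_E+V_F)/2$, obtaining $\hat\theta_1$.
2. Choose $V\in\mathcal V$ minimizing $\|\hat\theta_1\|_{(V_0+V)^{-1}}$, and put $V_1=(V_0+V)/2$.
3. Run two batches for $V_1$, obtaining $\hat\theta_2$ and $\hat\theta_3$.
4. With $C$ a sufficiently large universal constant, set
$$Q_1=\langle\hat\theta_1,\hat\theta_2\rangle,\qquad r_1=C\sqrt{\frac{\ell}{n\lambda}},\qquad w_1=\frac Cn\sqrt{\frac{\ell(d+\ell)}{\kappa\lambda}},$$
$$Q_2=\langle\hat\theta_2,\hat\theta_3\rangle,\qquad r_2=C\sqrt{\frac{\ell}{n\kappa}},\qquad w_2=\frac Cn\Big(\sqrt\ell\,\Phi_2+\frac\ell\lambda\Big).$$
5. Let $\bar B_j$ be the largest real root of $t^2-r_jt-w_j=Q_j$, or zero if there is none. Output $\bar B=\min\{\bar B_1,\bar B_2\}$.

The algorithm adapts to the rewards only once. It does not use $b$, $g$, or any prior bound on $B^*$.

## 6 Sample complexity analysis

We begin with the guarantee for Algorithm 1. Put
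$$H_1=\frac{\ell}{\lambda g^2}+\frac1g\sqrt{\frac{d\ell}{\kappa\lambda}},\qquad H_2=\frac{\ell}{\kappa g^2}+\frac{\ell}{\lambda g}+\frac{\sqrt\ell\,\Phi_2}{g}.$$

**Proposition 1.** For every $\theta^*\ne0$, with probability at least $1-\delta$, Algorithm 1 satisfies
$$B^*\le\bar B\le B^*+\min_{j=1,2}\{r_j+w_j/B^*\}.$$
Consequently, $n^*(\mathcal A)\lesssim d+b^{-2}\min\{H_1,H_2\}$.

At high accuracy this cannot be improved on any action set, apart from the additive $d$.

**Proposition 2.** Every action set satisfies
$$b^2n^*(\mathcal A)\gtrsim\frac{\ell}{\kappa g^2}+\frac{\ell}{\lambda g}\qquad\text{and}\qquad b^2n^*(\mathcal A)+\Phi_1\gtrsim H_2 .$$
In particular, if $g\le c\sqrt{\ell/d}$, then $b^{-2}H_2\lesssim n^*(\mathcal A)\lesssim d+b^{-2}H_2$.

The regret analysis of EBIDS needs only constant $g$. There the norm can be certified long before $\theta^*$ can be estimated, and $H_2$ need not be the right rate. Our main result covers every $g$. For $0<\lambda\le\kappa\le d\lambda$, let $\mathcal C(d,\kappa,\lambda)$ be the class of action sets in $\mathbb R^d$ with $\kappa(\mathcal A)\ge\kappa$ and $\lambda(\mathcal A)\ge\lambda$.

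**Proposition 3 (main result).** For all $d,\kappa,\lambda,b,g,\delta$ as above,
$$\sup_{\mathcal A\in\mathcal C(d,\kappa,\lambda)}n^*(\mathcal A)\asymp d+\frac1{b^2}\min\left\{\frac{\ell}{\lambda g^2}+\frac1g\sqrt{\frac{d\ell}{\kappa\lambda}},\ \ \frac{\ell}{\kappa g^2}+\frac{\sqrt{d\ell}+\ell}{\lambda g}\right\}.$$

The lower bound applies to the length $T_B$ of any version of the EBIDS first phase that achieves (1). At fixed $\delta$, the term involving $b$ is smaller than the benchmark (2) by a factor of order between $\sqrt d$ and $d^2$.

Finally, we determine what is lost by exploring without looking at the rewards.

**Proposition 4.** For the same range of parameters,
$$\sup_{\mathcal A\in\mathcal C(d,\kappa,\lambda)}n^*_{\rm blind}(\mathcal A)\asymp d+\frac1{b^2}\min\left\{\frac{\ell}{\lambda g^2}+\frac{\sqrt{d\ell}}{\lambda g},\ \ \frac{d\ell}{\kappa g^2}\right\}.$$

## 7 Examples

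The lower bounds use three action sets, none of which depends on $b$, $g$ or $\delta$. One is a scaled coordinate basis. We describe the other two here.

**The sphere.** The unit sphere has $\kappa=1$ and $\lambda=1/d$. For $b\le1$, the proof of Proposition 3 shows that the sphere itself attains the worst-case rate. At fixed $\delta$ there are three regimes.

| Accuracy | Order of $b^2n^*$ |
|---|---|
| $d^{-1/2}\le g\le1$ | $d/g^2$ |
| $d^{-3/2}\le g\le d^{-1/2}$ | $d^{3/2}/g$ |
| $g\le d^{-3/2}$ | $1/g^2$ |

With $\epsilon=gb$, the first row is the rate of Maiti et al. (2026). The other two rows improve on it by up to a factor $d$.

**The Kashin set.** Let $d\ge6$, $m=d-1$, $p=\lfloor m/2\rfloor$ and $q=m-p$. Write $\theta=(\theta^{(0)},\xi,\nu)\in\mathbb R\times\mathbb R^p\times\mathbb R^q$. Choose an orthogonal $m\times m$ matrix $[G\ H]$ whose first $p$ columns $G$ span the subspace of Theorem 2. Let $G_i,H_i$ denote the rows of $G,H$, and put $\alpha=\sqrt{2\lambda m}$. The set $\mathcal K$ consists of

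- *direct actions* $\sqrt{2\kappa}\,(u,0)$, for all unit vectors $u\in\mathbb R^{1+p}$;
- *masked actions* $\alpha\,(0,\,G_i,\,d\cdot H_i)$, for $i=1,\dots,m$.

It can be realized with unit-norm features and noise levels within a factor $d^{3/2}$ of each other.

The rewards of masked actions are dominated by the nuisance $\nu$. Every contrast that cancels $\nu$ lies in the Kashin subspace, so it is spread over a constant fraction of these actions. Masked actions therefore give much information about $\xi$ in total, but that information cannot be concentrated in any direction. Direct actions can concentrate information, but give less of it in total. Our lower bound controls the divergence by the product of the total information and the largest information in one direction.

Take $\kappa=\lambda\sqrt d$, $g=1$, $\delta=1/8$, $d$ large and $b^2\le1/(\lambda d)$. Proposition 1 and the proofs of Propositions 3 and 4 give
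$$n^*(\mathcal K)\asymp\frac{d^{1/4}}{\lambda b^2},\qquad n^*_{\rm blind}(\mathcal K)\asymp\frac{d^{1/2}}{\lambda b^2}.$$
Thus no rule based on the information matrix alone is optimal, even if it is randomized and paired with the best estimator.

## 8 Discussion

We determined the optimal length of a bound exploration phase in terms of the geometric quantities behind EBIDS. It is polynomial, it does not involve a conservative initial bound, and one adaptive step attains it. The output of Algorithm 1 can be passed to any bandit algorithm that needs a norm bound.

For $g\gg\sqrt{\ell/d}$, our rates are sharp over $\mathcal C(d,\kappa,\lambda)$ but need not be sharp for each of its members. A formula for every action set in that range remains open. We have also counted rounds only, and have not optimized the regret or the computation spent during them.

# Supplementary Materials

## A Notation and lemmas

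**Concentration.** Call a random vector $e$ *$\Sigma$-subgaussian* if $\mathbb E\exp\langle z,e\rangle\le\exp(\|z\|_\Sigma^2/2)$ for all $z$. For fixed $z$ and $M\succeq0$, each of the inequalities
$$|\langle z,e\rangle|\le\sqrt{2t}\,\|z\|_\Sigma,\qquad \|e\|_M^2\le2\operatorname{tr}(M\Sigma)+3t\,\|\Sigma^{1/2}M\Sigma^{1/2}\| \tag{3}$$
fails with probability at most $2\exp(-t)$. The second follows from Hsu et al. (2012). For $e\sim N(0,\Sigma)$, Laurent and Massart (2000, Lemma 1) give, with the same failure probability,
$$\big|\|e\|^2-\operatorname{tr}\Sigma\big|\le2\sqrt t\,\|\Sigma\|_F+2t\|\Sigma\|. \tag{4}$$

**Likelihoods.** The history includes the seed of the procedure. Put
$$W=\sum_{t\le n}x_{A_t}x_{A_t}^\top\in n\mathcal V,\qquad Z=\sum_{t\le n}x_{A_t}Y_t/\rho(A_t).$$
Under any policy, the likelihood of $\theta$ is proportional to $\exp(\langle\theta,Z\rangle-\frac12\|\theta\|_W^2)$, and
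$$\mathrm{KL}(\mathbb P_\theta\,\|\,\mathbb P_{\theta'})=\tfrac12\,\mathbb E_\theta\|\theta-\theta'\|_W^2. \tag{5}$$
If a test between laws $P$ and $P'$ has both error probabilities at most $2\delta$, data processing gives
$$\mathrm{KL}(P\|P')\ge(1-4\delta)\log\frac{1-2\delta}{2\delta}\ge\frac\ell4. \tag{6}$$

**Two mixtures.** Let $1+p+q=d$ with $p\ge d/3$ and $q\ge0$. Choose $\tau_0\in\{0,b^2/p\}$, and put
$$\varepsilon=15gb^2/p,\qquad\tau_1=\tau_0+\varepsilon .$$
For $j=0,1$, let $P_j$ be the law of the history when $\theta=(b,\xi,\nu)$, with independent $\xi\sim N(0,\tau_jI_p)$ and $\nu\sim N(0,(b^2/d)I_q)$.

Integrate $\nu$ out of the likelihood. The law of the history given $\xi$ then has density
$$\exp\big(\langle\xi,S\rangle-\tfrac12\xi^\top J\xi\big) \tag{7}$$
with respect to its law given $\xi=0$. Here $S$ is a function of the history, and $J$ is the Schur complement defined by
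$$\xi^\top J\xi=\min_\nu\Big\{\|(0,\xi,\nu)\|_W^2+\frac d{b^2}\|\nu\|^2\Big\}. \tag{8}$$
The matrix $J$ is positive semidefinite, bounded, and determined by the actions. Let $\mu_1,\dots,\mu_p$ be its eigenvalues.

Finally, put $g_0=C_1\sqrt{\ell/d}$, where $C_1$ is a sufficiently large universal constant.

**Lemma 1.** (a) For every unit vector $u$ there is $V[u]\in\mathcal V$ with $V[u]\succeq\kappa uu^\top$. Moreover, $\lambda\le\kappa\le d\lambda$.

(b) For every invertible $V\in\mathcal V$ and integer $h\ge16d$, some list of $h$ actions has information matrix at least $hV/18$. Its least squares error is $(18V^{-1}/h)$-subgaussian, conditionally on all earlier rounds.

**Lemma 2.** Let $\theta\sim N(z,\Sigma)$ with $\Sigma\succ0$ and $\sqrt\ell\,\|\Sigma\|\le\|\Sigma\|_F$. Any closed interval that contains $\|\theta\|^2$ with probability at least $1-2\delta$ has length at least $c\sqrt\ell\,\|\Sigma\|_F$.

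**Lemma 3.** If $g\ge g_0$, every successful procedure satisfies $\mathrm{KL}(P_0\|P_1)\ge\ell/4$.

**Lemma 4.** Let $\mathbb E_0$ denote expectation under $P_0$.

(a) If $\tau_0=0$ and $\|J\|\le M$ for every history, then $\mathrm{KL}(P_0\|P_1)\le\frac12\varepsilon^2M\,\mathbb E_0\operatorname{tr}J$.

(b) If $\tau_0>0$, then $\mathrm{KL}(P_0\|P_1)\le\frac{\varepsilon^2}{2\tau_1}\mathbb E_0\operatorname{tr}J$.

(c) For a reward-blind procedure, $\mathrm{KL}(P_0\|P_1)\le\frac{\varepsilon^2}4\,\mathbb E_0\sum_i\big(\frac{\mu_i}{1+\tau_0\mu_i}\big)^2$.

**Lemma 5.** The set $\mathcal K$ belongs to $\mathcal C(d,\kappa,\lambda)$. For every sequence of $n$ actions from $\mathcal K$, we have $J=J'+J''$ with $J',J''\succeq0$ and
$$\operatorname{tr}J'\le2\kappa n,\qquad\|J''\|\le\frac{2\lambda n'}{c_K^2},\qquad\text{where } n'=n+\frac1{2\lambda db^2}.$$

## B Proofs of theoretical results

### B.1 Proof of Lemma 1

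(a) The support function of $\operatorname{conv}\{\pm x_a\}$ is at least $\sqrt\kappa$ on unit vectors, so this hull contains $\sqrt\kappa\,u$. Write $\sqrt\kappa\,u=\sum_a\pi_a\sigma_ax_a$, with a finitely supported probability vector $\pi$ and signs $\sigma_a$. Jensen's inequality gives $\kappa\langle u,v\rangle^2\le\sum\pi_a\langle x_a,v\rangle^2$ for all $v$. Take $V[u]=\sum\pi_ax_ax_a^\top$.

Averaging $V[u]$ over an orthonormal basis gives $\lambda\ge\kappa/d$. The inequality $v^\top Vv\le\max_a\langle x_a,v\rangle^2$ for $V\in\mathcal V$ gives $\lambda\le\kappa$.

(b) Write $V=\sum\pi_ax_ax_a^\top$ and apply Theorem 1 to the vectors $\sqrt{\pi_a}\,(x_a,1)\in\mathbb R^{d+1}$. This gives weights $\omega_a$ on at most $8d$ actions with $\sum\omega_ax_ax_a^\top\succeq V$ and $\sum\omega_a\le9$. Playing each action $\lceil h\omega_a/18\rceil$ times uses at most $h/2+8d\le h$ rounds. Fill the remaining rounds arbitrarily.

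If $W_b$ is the information matrix of the list, the error is $W_b^{-1}\sum_tx_{A_t}\eta_t/\rho(A_t)$. This vector is $W_b^{-1}$-subgaussian, because the list is fixed before the batch starts. ∎

### B.2 Proof of Lemma 2

Let $I$ be the interval, $Q=\|\theta\|^2$, and $v^2=\operatorname{Var}Q=2\|\Sigma\|_F^2+4\|z\|_\Sigma^2$. We show that $|I|\gtrsim\sqrt\ell\,v$.

By Carbery and Wright (2001), a nonzero quadratic polynomial $f$ of a Gaussian vector satisfies $\mathbb P(|f|\le s(\mathbb Ef^2)^{1/2})\le C\sqrt s$. Apply this to $Q$ minus the midpoint of $I$. Since $I$ has probability at least $3/4$, we get $|I|\gtrsim v$. This settles the case $\ell\le64^2$.

Now let $\ell>64^2$. Work in an eigenbasis of $\Sigma$, with eigenvalues $s_i$. For $0\le t\le1/(4\|\Sigma\|)$, the function $\Lambda(t)=\log\mathbb Ee^{tQ}$ satisfies
$$\Lambda''(t)=\sum_i\left[\frac{2s_i^2}{(1-2ts_i)^2}+\frac{4z_i^2s_i}{(1-2ts_i)^3}\right]\in[v^2,8v^2].$$
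The value $t=\sqrt\ell/(8v)$ lies in this range by the hypothesis on $\Sigma$.

Let $\mathbb P'$ have density $e^{tQ-\Lambda(t)}$ with respect to $\mathbb P$. Under $\mathbb P'$, the mean of $Q$ is larger by at least $tv^2=\sqrt\ell\,v/8$, and its standard deviation is at most $3v$. Also,
$$\mathrm{KL}(\mathbb P'\|\mathbb P)=\int_0^tu\Lambda''(u)\,du\le\ell/16 .$$
Data processing therefore gives
$$\mathbb P'(Q\notin I)\le\frac{\ell/16+\log2}{\ell-\log2}<\frac12 .$$
So $I$ contains a median of $Q$ under each law. A median is within one standard deviation of the mean. Hence $|I|\ge\sqrt\ell\,v/8-4v\ge\sqrt\ell\,v/16$. ∎

### B.3 Proof of Lemma 3

Let $M_0\le3b^2$ be the mean of $\|\theta\|^2$ under prior $0$. Under prior $1$ the mean is $M_0+15gb^2$. Every coordinate has variance at most $48b^2/d$. By (4), with probability at least $1-\delta$ under either prior, $\|\theta\|^2$ differs from its mean by at most
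$$Cb^2\big(\sqrt{\ell/d}+\ell/d\big)\le gb^2,$$
where we used $g_0\le g\le1$. On this event $b^2\le\|\theta\|^2\le19b^2$, so (1) applies.

With probability at least $1-2\delta$ under $P_0$, we therefore have
$$\bar B^2\le(1+3g)(M_0+gb^2)\le M_0+13gb^2 .$$
With probability at least $1-2\delta$ under $P_1$, we have $\bar B^2\ge M_0+14gb^2$. Apply (6). ∎

### B.4 Proof of Lemma 4

(a) Here $P_0$ is the law given $\xi=0$, so (7) has $P_0$-expectation one for every $\xi$. Since $J$ is bounded, $S$ has all exponential moments. Differentiating twice at $\xi=0$ gives $\mathbb E_0\|S\|^2=\mathbb E_0\operatorname{tr}J$.

Integrating (7) over $\xi\sim N(0,\varepsilon I)$ gives
$$\frac{dP_1}{dP_0}=\det(I+\varepsilon J)^{-1/2}\exp\Big(\frac\varepsilon2S^\top(I+\varepsilon J)^{-1}S\Big).$$
Use $\log\det(I+\varepsilon J)\le\varepsilon\operatorname{tr}J$ and $(I+\varepsilon J)^{-1}\succeq I-\varepsilon J$. Then
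$$\mathrm{KL}(P_0\|P_1)\le\tfrac12\mathbb E_0\big[\varepsilon\operatorname{tr}J-\varepsilon\|S\|^2+\varepsilon^2S^\top JS\big].$$
The first two terms cancel in expectation, and $\mathbb E_0S^\top JS\le M\,\mathbb E_0\|S\|^2=M\,\mathbb E_0\operatorname{tr}J$.

(b) The law of the history given $\xi$ is the same under both priors. Apply the chain rule in both orders to the joint law of $\xi$ and the history. It shows that $\mathrm{KL}(P_0\|P_1)$ equals the divergence between the priors of $\xi$, minus the $P_0$-expected divergence between its posteriors.

Put $h(t)=\frac12(-t-\log(1-t))$ and $t_0=\varepsilon/\tau_1$. The divergence between the priors is $p\,h(t_0)$. By (7), the posteriors are Gaussian with precision matrices $\tau_j^{-1}I+J$. Dropping the nonnegative contribution of their means, their divergence is at least $\sum_ih\big(t_0/(1+\tau_0\mu_i)\big)$.

The function $h$ is convex and $h'(t_0)=\varepsilon/(2\tau_0)$. Hence
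$$h(t_0)-h\Big(\frac{t_0}{1+\tau_0\mu_i}\Big)\le h'(t_0)\,t_0\tau_0\mu_i=\frac{\varepsilon^2\mu_i}{2\tau_1}.$$
Sum over $i$ and take expectations.

(c) Condition on the seed, which fixes $J$ and has the same law under both priors. By (7), the statistic $S$ is sufficient and has law $N(J\xi,J)$ given $\xi$. Its law under $P_j$ is thus $N(0,J+\tau_jJ^2)$. With $t_i=\varepsilon\mu_i/(1+\tau_0\mu_i)$, the conditional divergence is
$$\frac12\sum_i\Big[\log(1+t_i)-\frac{t_i}{1+t_i}\Big]\le\frac14\sum_it_i^2 .$$
Average over the seed. ∎

### B.5 Proof of Lemma 5

The uniform design on the masked actions is $\operatorname{diag}(0,\,2\lambda I_p,\,2\lambda d^2I_q)$. Mixing it equally with the direct action along the first coordinate shows that $\lambda(\mathcal K)\ge\lambda$.

Let $v$ be a unit vector. If its first $1+p$ coordinates have squared norm at least $1/2$, some direct action $x$ has $\langle x,v\rangle^2\ge\kappa$. Otherwise the average of $\langle x,v\rangle^2$ over the masked actions is at least $\lambda d^2\ge\kappa$. Thus $\kappa(\mathcal K)\ge\kappa$.

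Direct actions do not involve $\nu$, so their contribution $\xi^\top J'\xi$ separates from the minimum in (8). Each has squared norm $2\kappa$, which gives $\operatorname{tr}J'\le2\kappa n$.

Suppose masked action $i$ is played $n_i$ times, and put $y=\alpha(G\xi+d\cdot H\nu)$. The rest of (8) is
$$\xi^\top J''\xi=\min_\nu\Big\{\sum_in_iy_i^2+\frac d{b^2}\|\nu\|^2\Big\}.$$
As $\nu$ varies, $y$ ranges over all vectors with $G^\top y=\alpha\xi$, and $\|\nu\|\le\|y\|/(\alpha d)$. Let $D$ be diagonal with entries $n_i+1/(\alpha^2db^2)$. Then $\operatorname{tr}D\le n'$, and
$$\xi^\top J''\xi\le\min_{G^\top y=\alpha\xi}y^\top Dy=\alpha^2\,\xi^\top(G^\top D^{-1}G)^{-1}\xi .$$
For every $z\in\mathbb R^p$, the Cauchy–Schwarz inequality and Theorem 2 give
$$z^\top G^\top D^{-1}Gz\ge\frac{\|Gz\|_1^2}{\operatorname{tr}D}\ge\frac{c_K^2m}{n'}\|z\|^2 .$$
Therefore $\|J''\|\le\alpha^2n'/(c_K^2m)=2\lambda n'/c_K^2$. ∎

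### B.6 Proof of Proposition 1

Put $e_i=\hat\theta_i-\theta^*$. By Lemma 1, $e_1$ is $(CV_0^{-1}/n)$-subgaussian, and $e_2,e_3$ are conditionally $(CV_1^{-1}/n)$-subgaussian. Moreover,
$$V_1^{-1}\preceq2V_0^{-1},\qquad\|V_0^{-1}\|\le2/\lambda,\qquad\|V_0^{-1}\|_F\le2\Phi_2 .$$
Apply (3) seven times with $t=\log(14/\delta)\lesssim\ell$. With probability at least $1-\delta$, all of the following hold:
$$|\langle\theta^*,e_1\rangle|\lesssim B^*\sqrt{\frac{\ell}{n\lambda}},\qquad\|e_1\|\lesssim\sqrt{\frac{d+\ell}{n\lambda}},\qquad\max_{i=1,2}\|e_i\|_{V_0^{-1}}\lesssim\frac{\Phi_2+\sqrt\ell/\lambda}{\sqrt n},$$
$$|\langle z,e_i\rangle|\lesssim\sqrt{\ell/n}\,\|z\|_{V_1^{-1}}\qquad\text{for }(z,i)\in\{(\hat\theta_1,2),(\theta^*,2),(\hat\theta_2,3)\}.$$

For any $z\neq0$, compare the minimizer in step 2 with $V[z/\|z\|]$. The triangle inequality gives
$$\|\hat\theta_1\|_{V_1^{-1}}\le\sqrt2\Big(\frac{\|z\|}{\sqrt\kappa}+\|\hat\theta_1-z\|_{V_0^{-1}}\Big), \tag{9}$$
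and this also holds for $z=0$.

For the first statistic, write $Q_1-B^{*2}=\langle\theta^*,e_1\rangle+\langle\hat\theta_1,e_2\rangle$. Using (9) with $z=\hat\theta_1$,
$$|Q_1-B^{*2}|\lesssim B^*\sqrt{\frac\ell{n\lambda}}+\sqrt{\frac\ell{n\kappa}}\,\big(B^*+\|e_1\|\big).$$

For the second, write $Q_2-B^{*2}=\langle\theta^*,e_2\rangle+\langle\hat\theta_2,e_3\rangle$. We have $\theta^*=\hat\theta_1-e_1$ and $\hat\theta_2=\hat\theta_1-e_1+e_2$. Using (9) with $z=\theta^*$,
$$|Q_2-B^{*2}|\lesssim\sqrt{\frac\ell n}\Big(\frac{B^*}{\sqrt\kappa}+\|e_1\|_{V_0^{-1}}+\|e_2\|_{V_0^{-1}}\Big).$$

Since $\lambda\le\kappa$, a large enough constant in step 4 gives $|Q_j-B^{*2}|\le r_jB^*+w_j$ for both $j$. The lower bound on $Q_j$ implies $\bar B_j\ge B^*$. The upper bound implies
$$\bar B_j^2-B^{*2}\le r_j(\bar B_j+B^*)+2w_j .$$
Dividing by $\bar B_j+B^*\ge2B^*$ proves the first claim.

If $n\ge C(d+H_j/b^2)$, then $r_j\le gb/2$ and $w_j\le gb^2/2$. For $j=1$ this uses $\ell/(g\sqrt{\kappa\lambda})\le\ell/(\lambda g^2)$. The second claim follows. ∎

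### B.7 Proof of Proposition 2

Consider a successful procedure with $n$ rounds.

*The $\kappa$ term.* Let $v$ attain the minimum defining $\kappa$. By (1), the procedure distinguishes $bv$ from $(1+2g)bv$. Equations (5) and (6) give $2g^2b^2n\kappa\ge\ell/4$.

*The $\lambda$ term.* Fix $\theta$ with $\|\theta\|=b$. Since $\mathbb E_\theta W\in n\mathcal V$, some unit vector $v$ has $\mathbb E_\theta\|v\|_W^2\le n\lambda$. Choose its sign so that $\langle v,\theta\rangle\ge0$. Then $\theta'=\theta+2\sqrt g\,bv$ satisfies
$$(1+g)b<\sqrt{1+4g}\,b\le\|\theta'\|\le3b .$$
Equations (5) and (6) give $2gb^2n\lambda\ge\ell/4$. This proves the first inequality of the proposition.

*The $\Phi_2$ term.* If $\lambda\Phi_2\le3\sqrt\ell$, the $\lambda$ term already covers it. Assume otherwise, and put
$$N=n+3(\Phi_1+\ell/\lambda)/b^2 .$$
Draw $\theta$ from a Gaussian prior with precision $N(V_E+V_A)$ and a mean $\theta_0$ of norm $2b$. By (4) and $\|\Sigma\|_F^2\le\|\Sigma\|\operatorname{tr}\Sigma$, in its one-sided form with failure probability $e^{-\ell}$,
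$$\|\theta-\theta_0\|^2\le\frac{2\Phi_1+3\ell/\lambda}N\le b^2$$
with probability at least $1-\delta$. On this event $b\le\|\theta\|\le3b$. So (1) gives, with joint probability at least $1-2\delta$,
$$\|\theta\|^2\in[\bar B^2-27gb^2,\ \bar B^2].$$
Fix a history for which this interval has posterior probability at least $1-2\delta$.

The posterior is Gaussian with precision
$$\Sigma^{-1}=N(V_E+V_A)+W\in(2N+n)\mathcal V .$$
Hence $\|\Sigma\|_F\ge\Phi_2/(3N)$ and $\|\Sigma\|\le1/(N\lambda)$. Lemma 2 applies and gives $gb^2\gtrsim\sqrt\ell\,\Phi_2/N$. The $\lambda$ term shows that $b^2N\lesssim b^2n+\Phi_1$, which proves the second inequality.

Finally, if $g\le c\sqrt{\ell/d}$, then $\Phi_1\le\sqrt d\,\Phi_2\le cH_2$. For small $c$, the term $\Phi_1$ can therefore be dropped. ∎

### B.8 Proof of Proposition 3

The upper bound follows from Proposition 1 and $\Phi_2\le\sqrt d/\lambda$. For the lower bound we use three members of $\mathcal C(d,\kappa,\lambda)$. In each case $n$ is the length of a successful procedure.

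*Step 1: the basis.* Let $u_1,\dots,u_d$ be the coordinate vectors, and let $\mathcal A=\{\sqrt{\kappa d}\,u_i\}$. Then $\kappa(\mathcal A)=\lambda(\mathcal A)=\kappa$, so Proposition 2 gives
$$b^2n\gtrsim\ell/(\kappa g^2). \tag{10}$$
In particular $n\ge1$.

Suppose $d\ge2$. Under $\theta=bu_1$, some action $i\ge2$ is played with probability at most $n/(d-1)$. The laws under $bu_1$ and $bu_1+2bu_i$ agree on the event that this action is never played. By (1), their total variation distance is at least $3/4$. Hence $n\gtrsim d$.

*Step 2: the sphere.* Let $\mathcal A$ be the sphere of radius $\sqrt{\lambda d}$. Its designs are all positive semidefinite matrices of trace $\lambda d$. Thus
$$\kappa(\mathcal A)=\lambda d\ge\kappa,\qquad\lambda(\mathcal A)=\lambda,\qquad\Phi_1=d/\lambda,\qquad\Phi_2=\sqrt d/\lambda .$$

Suppose $g\ge g_0$. Use the mixtures with $p=d-1$, $q=0$ and $\tau_0=b^2/p$. Since $\operatorname{tr}J\le n\lambda d$, Lemmas 3 and 4(b) give $\ell\lesssim g^2b^2n\lambda$. That is,
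$$b^2n\gtrsim\frac\ell{\lambda g^2}\qquad(g\ge g_0). \tag{11}$$

We claim also that
$$b^2n\gtrsim\frac{\sqrt{d\ell}+\ell}{\lambda g}\qquad(g<g_0). \tag{12}$$
If $g_0>1$, then $d\lesssim\ell$, and (12) follows from the first inequality of Proposition 2. If $g_0\le1$, the procedure is also successful at accuracy $g_0$, so (11) gives $b^2n\gtrsim d/\lambda=\Phi_1$. The second inequality of Proposition 2 then gives (12).

*Step 3: the Kashin set.* Suppose $g\ge g_0$, so that $d\ge C_1^2$. Use the mixtures on $\mathcal K$ with $\tau_0=0$. Lemma 5 and $\lambda\le\kappa\le\lambda d$ give, for every history,
$$\|J\|\lesssim\kappa n',\qquad\operatorname{tr}J\lesssim\lambda dn' .$$
By Lemmas 3 and 4(a),
$$\ell\lesssim\frac{g^2b^4}{d^2}\cdot\kappa n'\cdot\lambda dn',\qquad\text{so}\qquad b^2n'\gtrsim\frac1g\sqrt{\frac{d\ell}{\kappa\lambda}}. \tag{13}$$
The last expression is at least $1/\lambda$, whereas $b^2(n'-n)=1/(2\lambda d)$. The constants in (13) do not depend on $C_1$. For $C_1$ large enough, (13) therefore holds with $n$ in place of $n'$.

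*Conclusion.* Step 1 gives the term $d$. For $g\ge g_0$, inequalities (11) and (13) give the first entry of the minimum. For $g<g_0$, inequalities (10) and (12) give the second. ∎

When $\kappa=\lambda d$, inequality (11) dominates (13), and (10) holds on the sphere by Proposition 2. This justifies the table in Section 7.

### B.9 Proof of Proposition 4

*First upper bound.* Run two batches for $V_E$. Both errors are $(CI/(n\lambda))$-subgaussian. The decomposition of $Q_1$ in Section B.6, together with (3), gives with probability at least $1-\delta$
$$|\langle\hat\theta_1,\hat\theta_2\rangle-B^{*2}|\lesssim B^*\sqrt{\frac\ell{n\lambda}}+\frac{\sqrt{\ell(d+\ell)}}{n\lambda}.$$
Invert this bound as in step 5 of Algorithm 1. The resulting procedure is successful once
$$n\ge Cd+\frac C{\lambda b^2}\Big(\frac\ell{g^2}+\frac{\sqrt{d\ell}}g\Big).$$

*Second upper bound.* Let $k=\min\{d,\lceil C\ell/g^2\rceil\}$. Let $\Pi$ project onto a uniformly random $k$-dimensional subspace, with orthonormal basis $v_1,\dots,v_k$. By the Johnson–Lindenstrauss lemma (Dasgupta and Gupta, 2003), with probability at least $1-\delta/2$,
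$$(1-g/8)B^*\le\sqrt{d/k}\,\|\Pi\theta^*\|\le(1+g/8)B^* .$$
Run two batches for
$$V=\frac12V_E+\frac1{2k}\sum_jV[v_j]\succeq\frac\kappa{2k}\Pi .$$
Since $\|\Pi V^{-1}\Pi\|\le2k/\kappa$, the projected errors are $(Ck\Pi/(n\kappa))$-subgaussian.

Apply the first upper bound argument inside the subspace, with dimension $k$, information $\kappa/(2k)$ per round, norm scale $\frac78b\sqrt{k/d}$, accuracy $g/8$ and confidence parameter $\delta/2$. It yields a bound $\bar B'$ between $\|\Pi\theta^*\|$ and $(1+g/8)\|\Pi\theta^*\|$, using a number of rounds of order
$$d+\frac d{\kappa b^2}\Big(\frac\ell{g^2}+\frac{\sqrt{k\ell}}g\Big)\lesssim d+\frac{d\ell}{\kappa g^2b^2}.$$
Output $\sqrt{d/k}\,\bar B'/(1-g/8)$. This procedure is successful because $(1+g/8)^2/(1-g/8)\le1+g$.

*Lower bound.* The term $d$ follows from Proposition 3. For a reward-blind procedure, $\mathbb EW$ does not depend on $\theta$. On the sphere of radius $\sqrt{\lambda d}$, choose a unit vector $v$ with $\mathbb E\|v\|_W^2\le n\lambda$. Comparing $bv$ with $(1+2g)bv$ through (5) and (6) gives
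$$b^2n\gtrsim\ell/(\lambda g^2)\qquad\text{for every } g. \tag{14}$$
If $g<g_0$, then $\sqrt{d\ell}/g\lesssim\ell/g^2$, so (14) completes the proof.

If $g\ge g_0$, use the mixtures on $\mathcal K$ with $\tau_0=b^2/p$. The function $f(\mu)=\mu/(1+\tau_0\mu)$ is increasing and 1-Lipschitz on $[0,\infty)$, and it satisfies $f(\mu)^2\le\mu/\tau_0$. By Weyl's inequality, each ordered eigenvalue of $J$ exceeds the corresponding eigenvalue of $J'$ by at most $\|J''\|$. Lemma 5 therefore gives
$$\sum_if(\mu_i)^2\le\frac{2\operatorname{tr}J'}{\tau_0}+2p\|J''\|^2\lesssim\frac{d\kappa n'}{b^2}+d\lambda^2n'^2 .$$
By Lemmas 3 and 4(c),
$$\ell\lesssim\frac{g^2b^2\kappa n'}d+\frac{g^2b^4\lambda^2n'^2}d,\qquad\text{so}\qquad b^2n'\gtrsim\min\Big\{\frac{d\ell}{\kappa g^2},\ \frac{\sqrt{d\ell}}{\lambda g}\Big\}.$$
This minimum is at least $1/\lambda$, so $n'$ can be replaced by $n$ as in (13). Combining the result with (14) proves the lower bound. ∎
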